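# A short proof of strong convergence of an iteration for mixed equilibrium problems and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao, Liou and Kang introduced an anchored iteration in Hilbert space for finding a fixed point of a strict pseudo-contraction that also solves a mixed equilibrium problem with a monotone bifunction and an inverse-strongly monotone mapping. They proved strong convergence when a common solution exists and the parameters satisfy certain control conditions. This paper gives a short, self-contained proof of their full theorem, based on one estimate and one subsequence argument. It needs no resolvent calculus, no preliminary bound on the iterates, no asymptotic regularity and no quoted lemma on sequences. Convergence to the minimum norm solution follows as a special case.

**MSC:** 47J05; 47J25; 47H09

**Keywords:** mixed equilibrium problem; fixed point problem; Halpern-type iteration; strictly pseudo-contractive mapping

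## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. A bifunction $F:C\times C\to\mathbb R$ and a mapping $A:C\to H$ determine a *mixed equilibrium problem*, which asks for $z\in C$ with

$$F(z,y)+\langle Az,y-z\rangle\ge 0,\quad\forall y\in C. \tag{1.1}$$

Write $MEP$ for its set of solutions. The case $A=0$ is the equilibrium problem studied by Blum and Oettli [1], and the case $F=0$ is a variational inequality.

Moudafi [2] and Takahashi and Takahashi [3] gave, respectively, weakly and strongly convergent methods for finding a solution of (1.1) that is fixed by a nonexpansive mapping. Anchors that vary with the step were considered by Yao and Shahzad [4] and by Chuang *et al.* [5]. For a strict pseudo-contraction $S$, Yao, Liou and Kang [6] then studied the scheme

$$\begin{cases}F(z_n,y)+\langle Ax_n,y-z_n\rangle+\frac1{\lambda_n}\bigl\langle y-z_n,\,z_n-(\alpha_nu_n+(1-\alpha_n)x_n)\bigr\rangle\ge0,\quad\forall y\in C,\\ x_{n+1}=\beta_nx_n+(1-\beta_n)\bigl(\gamma z_n+(1-\gamma)Sz_n\bigr),\end{cases} \tag{1.2}$$

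where $u_n\to u$. Under hypotheses recalled in Section 3, their Theorem 3.1 states that $x_n$ converges strongly to the common solution $p$ nearest to $u$. Their proof quotes seven lemmas, including those of Suzuki [7] and Xu [8]. It shows in turn that $\{x_n\}$ is bounded and that $x_{n+1}-x_n$, $Ax_n-Ap$ and $x_n-z_n$ tend to zero. It then identifies the weak cluster points and derives a final recursion.

The shortest earlier approach that we know for theorems of this type is that of Maingé [9]; see Aoyama *et al.* [10] for a general treatment. One bounds the iterates, estimates the residuals, and derives a recursion suited to Xu's lemma. One then distinguishes whether or not $\|x_n-p\|$ is eventually nonincreasing. The case distinction can be moved into a further lemma on real sequences, as Saejung and Yotkaew [11] did. Barros *et al.* [12] recently used a related lemma in finite dimensions. These works concern other schemes, and their use for (1.2) also calls for estimates on the forward-backward step and a demiclosedness argument.

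The proof below dispenses with the boundedness induction, the recursion of Xu's type and the lemmas on sequences. Its starting point is to attach the anchor to $z_n$ instead of $x_n$:

$$z_n-\bigl(\alpha_nu_n+(1-\alpha_n)x_n\bigr)=(1-\alpha_n)(z_n-x_n)+\alpha_n(z_n-u_n). \tag{1.3}$$

Testing (1.2) at $y=p$ then gives an estimate in which the anchor appears only through $\langle z_n-u_n,z_n-p\rangle$. This term grows quadratically in $z_n$. At the steps that make little progress towards $p$, it supplies both the bound needed for a weak limit and the conclusion that $z_n$ is already close to $p$ in norm. No information about the other steps is needed.

Several ingredients are borrowed. Examining the steps at which descent fails is Maingé's idea [9]. We recall the device of measuring residuals against $\alpha_n$ from work on split feasibility problems, such as [13]. The closing summation is the classical argument for subgradient methods with nonsummable steps [14]. Lemma 2.1 is Minty's argument [15] for bifunctions [1], and the completion of the square in (3.2) is standard for inverse-strongly monotone mappings (see, *e.g.*, [16]). The contribution here is their combination through (1.3).

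## 2 Preliminaries

A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$

Such a mapping is monotone, and it is Lipschitz by the Cauchy-Schwarz inequality. A mapping $S:C\to C$ is *$\kappa$-strictly pseudo-contractive*, where $0\le\kappa<1$, if

$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2,\quad\forall x,y\in C.$$

The case $\kappa=0$ is that of *nonexpansive* mappings. The fixed point set of $S$ is written $\operatorname{Fix}(S)$.

For a bifunction $G:C\times C\to\mathbb R$, put $EP(G)=\{w\in C:G(w,y)\ge0\ \forall y\in C\}$. The standard conditions on $G$ are that, for all $x,y,z\in C$:

(H1) $G(x,x)=0$;

(H2) $G(x,y)+G(y,x)\le0$;

(H3) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;

(H4) $G(x,\cdot)$ is convex and lower semicontinuous.

The convergence proof takes only the following textbook facts for granted. Bounded sequences in $H$ have weakly convergent subsequences. Closed convex sets are weakly closed, so convex lower semicontinuous functions on $C$ are weakly lower semicontinuous. The projection $p=\operatorname{Proj}_\Omega(u)$ onto a nonempty closed convex set $\Omega$ satisfies $\langle u-p,w-p\rangle\le0$ for all $w\in\Omega$. Finally,

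$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2. \tag{2.1}$$

Two elementary lemmas, both well known, are proved here in full.

**Lemma 2.1** *If $G$ satisfies* (H1)-(H4), *then $EP(G)$ is closed and convex. Moreover, if $z_n\in C$, $z_n\rightharpoonup w$ and $\liminf_nG(z_n,y)\ge0$ for every $y\in C$, then $w\in EP(G)$.*

*Proof* We claim that

$$EP(G)=\{w\in C:G(y,w)\le0\ \ \forall y\in C\}. \tag{2.2}$$

The inclusion $\subset$ follows from (H2). Let $w$ belong to the right-hand side, let $y\in C$, and put $y_t=ty+(1-t)w$ for $0<t<1$. Then

$$0=G(y_t,y_t)\le tG(y_t,y)+(1-t)G(y_t,w)\le tG(y_t,y),$$

so $G(w,y)\ge0$ by (H3). This proves (2.2), and (H4) shows that this set is closed and convex. In the last assertion, $w\in C$ and, by (H4) and (H2), $G(y,w)\le\liminf_nG(y,z_n)\le0$ for every $y\in C$. Now apply (2.2). □

**Lemma 2.2** *Let $F$ satisfy* (H1)-(H4), *let $A:C\to H$ be inverse-strongly monotone, and let $S:C\to C$ be $\kappa$-strictly pseudo-contractive. For $\gamma\in[\kappa,1)$, the mapping $R=\gamma I+(1-\gamma)S$ is nonexpansive. The bifunctions*

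$$G_1(x,y)=F(x,y)+\langle Ax,y-x\rangle,\qquad G_2(x,y)=\langle x-Rx,y-x\rangle$$

*satisfy* (H1)-(H4), *with $EP(G_1)=MEP$ and $EP(G_2)=\operatorname{Fix}(R)=\operatorname{Fix}(S)$.*

*Proof* By (2.1),

$$\|Rx-Ry\|^2\le\|x-y\|^2-(1-\gamma)(\gamma-\kappa)\|(I-S)x-(I-S)y\|^2\le\|x-y\|^2.$$

Thus $I-R$, like $A$, is monotone and continuous, which gives (H1)-(H4) for $G_1$ and $G_2$. The equality $EP(G_1)=MEP$ holds by definition. For the other two, note that $Rw\in C$ and $G_2(w,Rw)=-\|w-Rw\|^2$ for $w\in C$, and that $I-R=(1-\gamma)(I-S)$. □

## 3 Main results

**Theorem 3.1** *Let $F:C\times C\to\mathbb R$ satisfy* (H1)-(H4), *let $A:C\to H$ be $\alpha$-inverse-strongly monotone, and let $S:C\to C$ be $\kappa$-strictly pseudo-contractive. Assume that $\Omega=\operatorname{Fix}(S)\cap MEP$ is nonempty. Let $\{x_n\},\{z_n\}\subset C$ satisfy* (1.2) *for all $n\ge0$, where $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ and*

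(c1) *$u_n\to u$ in $H$;*

(c2) *$\alpha_n\to0$ and $\sum_n(1-\beta_n)\alpha_n=\infty$;*

(c3) *$\beta_n\ge c>0$ and $\gamma\in[\kappa,1)$;*

(c4) *$a(1-\alpha_n)\le\lambda_n\le b(1-\alpha_n)$, where $0<a\le b<2\alpha$.*

*Then $\{x_n\}$ converges strongly to $\operatorname{Proj}_\Omega(u)$.*

In [6, Theorem 3.1], the hypotheses $\sum_n\alpha_n=\infty$ and $\beta_n\le d<1$ take the place of the divergence condition in (c2), and they imply it. The other hypotheses there are the same as here, with the addition of $\lambda_{n+1}-\lambda_n\to0$. So Theorem 3.1 contains that theorem.

*Proof* Let $R,G_1,G_2$ be as in Lemma 2.2. By the two lemmas, $\Omega=EP(G_1)\cap EP(G_2)$ is closed and convex. Put

$$p=\operatorname{Proj}_\Omega(u),\quad s_n=\|x_n-p\|^2,\quad t_n=\frac{\alpha_n}{1-\alpha_n},\quad r_n=\frac{\lambda_n}{1-\alpha_n}\in[a,b],\quad\delta=1-\frac b{2\alpha}>0.$$

*Step 1: the estimate.* Let $e_n=z_n-x_n+t_n(z_n-u_n)$. By (1.3), the first line of (1.2) reads

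$$\langle e_n,z_n-y\rangle\le r_n\bigl(F(z_n,y)+\langle Ax_n,y-z_n\rangle\bigr),\quad\forall y\in C. \tag{3.1}$$

By (H2) and $p\in MEP$, we have $F(z_n,p)\le-F(p,z_n)\le\langle Ap,z_n-p\rangle$. Take $y=p$ in (3.1) and write $p-z_n=(x_n-z_n)-(x_n-p)$. This gives

$$\begin{aligned}\langle e_n,z_n-p\rangle&\le r_n\langle Ax_n-Ap,p-z_n\rangle\\&\le r_n\bigl(\|Ax_n-Ap\|\,\|x_n-z_n\|-\alpha\|Ax_n-Ap\|^2\bigr)\le\frac b{4\alpha}\|x_n-z_n\|^2.\end{aligned} \tag{3.2}$$

Since $2\langle z_n-x_n,z_n-p\rangle=\|z_n-p\|^2-s_n+\|x_n-z_n\|^2$, it follows that

$$\|Rz_n-p\|^2\le\|z_n-p\|^2\le s_n-\delta\|x_n-z_n\|^2-2t_n\langle z_n-u_n,z_n-p\rangle.$$

Apply (2.1) to $x_{n+1}-p=\beta_n(x_n-p)+(1-\beta_n)(Rz_n-p)$ and use $\beta_n\ge c$ to obtain

$$s_{n+1}\le s_n-(1-\beta_n)\Bigl[\delta\|x_n-z_n\|^2+c\|x_n-Rz_n\|^2+2t_n\langle z_n-u_n,z_n-p\rangle\Bigr]. \tag{3.3}$$

*Step 2: every late step either makes progress or ends near $p$.* Fix $\varepsilon>0$. We claim that, for all sufficiently large $n$,

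$$s_{n+1}\le\max\{\varepsilon,\ s_n-\varepsilon(1-\beta_n)t_n\}. \tag{3.4}$$

Suppose that (3.4) fails for all $n$ in an infinite set $J$. For the rest of this step, $n$ ranges over $J$. Then $s_{n+1}>\varepsilon$, and (3.3) yields

$$\delta\|x_n-z_n\|^2+c\|x_n-Rz_n\|^2<t_n\bigl(\varepsilon-2\langle z_n-u_n,z_n-p\rangle\bigr). \tag{3.5}$$

In particular, the right-hand side is positive, that is,

$$\|z_n-p\|^2<\frac\varepsilon2+\langle u_n-p,z_n-p\rangle. \tag{3.6}$$

As $\{u_n\}$ is bounded, (3.6) shows that $\{z_n\}_{n\in J}$ is bounded. After shrinking $J$, we may assume that $z_n\rightharpoonup w$. Since $t_n\to0$, (3.5) gives $x_n-z_n\to0$ and $x_n-Rz_n\to0$. Hence $z_n-Rz_n$, $x_{n+1}-z_n$, $Ax_n-Az_n$ and $e_n$ all tend to zero.

For each $y\in C$, we therefore have $G_2(z_n,y)\to0$ and, by (3.1) and $r_n\ge a$,

$$G_1(z_n,y)\ge\bigl\langle r_n^{-1}e_n+Ax_n-Az_n,\ z_n-y\bigr\rangle\to0.$$

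So $w\in\Omega$ by Lemma 2.1. Letting $n\to\infty$ in (3.6), we reach the contradiction

$$\varepsilon\le\limsup_{n\in J}s_{n+1}=\limsup_{n\in J}\|z_n-p\|^2\le\frac\varepsilon2+\langle u-p,w-p\rangle\le\frac\varepsilon2.$$

*Step 3: summation.* Choose $N$ so that (3.4) holds for $n\ge N$. By induction,

$$s_n\le\max\Bigl\{\varepsilon,\ s_N-\varepsilon\sum_{k=N}^{n-1}(1-\beta_k)t_k\Bigr\},\quad n>N.$$

The sum tends to infinity by (c2), because $t_k\ge\alpha_k$. Thus $s_n\le\varepsilon$ for all large $n$. As $\varepsilon$ was arbitrary, $x_n\to p$. □

The choice $u_n=0$ gives the minimum norm solution.

**Corollary 3.2** *Under the hypotheses of Theorem* 3.1 *with $u_n=0$ for all $n$, the sequence $\{x_n\}$ converges strongly to the element of least norm in $\operatorname{Fix}(S)\cap MEP$.*

The zero mapping is $\alpha$-inverse-strongly monotone for every $\alpha>0$, which gives the next statement.

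**Corollary 3.3** *Let $F$ satisfy* (H1)-(H4), *let $S:C\to C$ be $\kappa$-strictly pseudo-contractive, and assume that $\operatorname{Fix}(S)\cap EP(F)\ne\emptyset$. Let $\{x_n\},\{z_n\}\subset C$ satisfy* (1.2) *with $A=0$ and $\{\alpha_n\},\{\beta_n\}\subset(0,1)$. If* (c1)-(c3) *hold and $0<\inf_n\lambda_n\le\sup_n\lambda_n<\infty$, then $\{x_n\}$ converges strongly to $\operatorname{Proj}_{\operatorname{Fix}(S)\cap EP(F)}(u)$.*

Corollaries 3.2-3.8 of [6] all follow from Theorem 3.1 by combining the choices $u_n=0$, $A=0$, $\kappa=0$ and $S=I$.

**Remark 3.4** The proof applies to any sequences satisfying (1.2), so it does not use the solvability of the first line of (1.2). That this line determines a unique $z_n$ is classical [1, 17]. For completeness, here is the usual argument. It rests on Fan's lemma [18]: if $K_y$, $y\in C$, are weakly compact subsets of $H$, and the convex hull of any $y_1,\dots,y_m\in C$ lies in $\bigcup_iK_{y_i}$, then $\bigcap_{y\in C}K_y\ne\emptyset$.

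Put $v=\alpha_nu_n+(1-\alpha_n)x_n-\lambda_nAx_n$ and $E(z,y)=F(z,y)+\lambda_n^{-1}\langle y-z,z-v\rangle$. The first line of (1.2) says that $z_n\in EP(E)$. The bifunction $E$ satisfies (H1)-(H4) and

$$E(z,y)+E(y,z)\le-\lambda_n^{-1}\|y-z\|^2, \tag{3.7}$$

which gives uniqueness.

The sets $K_y=\{z\in C:E(y,z)+\lambda_n^{-1}\|y-z\|^2\le0\}$ are closed and convex. They are bounded, because $E(y,\cdot)$ has a continuous affine minorant, and so they are weakly compact. If $z$ is a convex combination of $y_1,\dots,y_m$, then $0=E(z,z)\le\max_iE(z,y_i)$, so $z$ lies in some $K_{y_i}$ by (3.7). Fan's lemma gives a point common to all the $K_y$, and this point belongs to $EP(E)$ by (2.2).
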